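# Replayed Dual Updates Can Take Exponential Time to Enforce a Constraint in Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly an off-policy primal-dual method enforces a safety constraint when its multiplier follows the cost critic averaged over a replay buffer. The setting is a homogeneous constrained Markov game with $n$ states up to permutation of the agents. There is one constraint, the temperature is fixed, the data form one continuing trajectory, and the actor and critic are exact. For discount factors of at least $3/4$, small $\epsilon$ and $n\gtrsim\log(1/\epsilon)$, a strictly feasible game without a duality gap is constructed. From a suitable start, a buffer that keeps all data needs $\exp(\Omega(n/\epsilon))$ steps to bring the average cost within $\epsilon$ of the budget. This holds with high probability for every dual rule that does not overshoot. A first-in-first-out buffer whose capacity $B$ exceeds a polynomial threshold needs $\min\{\exp(\Omega(n/\epsilon)),\Omega(Bn/\epsilon)\}$ steps. Matching upper bounds, up to constants and a burn-in factor, are then proved for Lipschitz cost values, suitable stepsizes and a sufficiently large multiplier range. The on-policy update meets the discounted constraint of the same game to accuracy $\epsilon$ in polynomial time.

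## 1 Introduction

Primal-dual methods for safe multi-agent reinforcement learning (MARL) raise a Lagrange multiplier whenever the current policy appears too costly. Anonymous (2025) develops such a method for homogeneous agents with entropy regularization. Its convergence analysis concerns an on-policy dual update, which evaluates the cost critic at the initial state distribution.

The practical algorithm of that work, DPDAC-ER, instead averages the critic over replayed state-action pairs (its equation (15)). This is presented as an effective way to enforce the constraint, and it follows common practice in off-policy safe RL (Ray et al., 2019; Yang et al., 2021). The buffer in its Algorithm 1 never discards data, and the buffer in its experiments can hold an entire run. We ask how much of the feasibility guarantee can be carried over to this update.

The obstacle is postponement. A larger multiplier may cause the agents to defer a cost without avoiding it. The critic then correctly reports a lower discounted cost at the stored states, and the multiplier stops rising. It resumes only as new data fill the buffer. We show that this can repeat on the order of $n/\epsilon$ times, and no more.

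**Contributions.** All results assume one constraint, a fixed temperature, a continuing trajectory, and an exact actor and critic.

- A game is constructed in which every non-overshooting dual rule needs $\min\{e^{\Omega(n/\epsilon)},\Omega(Bn/\epsilon)\}$ steps to come within $\epsilon$ of the budget, in the parameter range of Theorem 1. With two local states per agent and unbounded memory, the delay is exponential in the team size.
- An upper bound of the same form is proved for all games with Lipschitz cost values, under explicit stepsize conditions and unless the multiplier saturates (Theorem 2). No mixing assumption is needed.
- In the hard game, at one common stepsize, shortening the buffer turns exponential time into polynomial time (Proposition 1).

**Related Work.** Asymptotic guarantees for on-policy multipliers go back to Borkar (2005) and Bhatnagar (2010). Polynomial rates are known when the constraint value of the current policy is estimated directly (Ding et al., 2020), including with entropy regularization (Ying et al., 2022). Calvo-Fullana et al. (2024) obtain long-run feasibility from multipliers driven by fresh rollouts. These results do not cover a critic averaged over old data, and we know of no earlier matching bounds for that update.

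Failures of Lagrangian methods have been attributed to oscillation (Stooke et al., 2020; Baelde, 2026) and to underestimation by learned critics (Wu et al., 2024). Our lower bound uses neither.

Slowdown from averaging an entire history is familiar from fictitious play, where exponential lower bounds are known (Brandt et al., 2010; Panageas et al., 2023). Related frequency dynamics arise in misspecified learning (Esponda et al., 2021). We borrow the general idea of successive stages that each multiply the elapsed time. Our drift calculation uses a one-step form of the performance difference identity (Kakade & Langford, 2002).

**Notations.** Logarithms are natural, $\mathcal H$ is Shannon entropy, and $\sigma(z)=1/(1+e^{-z})$. The symbols $K_0,K_1,K_2$ denote sufficiently large absolute constants. An interval of time is a set of consecutive integers.

## 2 Safe MARL with a Replayed Dual Update

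### 2.1 Homogeneous Constrained Markov Game

We use the model of Chen et al. (2022) and Anonymous (2025). Each of $N\ge2$ agents has the same $d$ local states and the same finite action set. Permuting the agents permutes their rewards $R_i$ and costs $C_i$, and leaves the transition law invariant. An agent observes its own local state and the multiset of the other local states (see Appendix A). A shared policy applies one map to every agent's observation. The number of permutation classes of global states is
$$n=\binom{N+d-1}{d-1}.$$

The team-average cost $\bar C(s,a)$ lies in $[0,1]$. Given a discount factor $\gamma<1$ and a temperature $\alpha>0$, let $V^r_\pi$ be the discounted value of the team-average reward plus $\alpha\mathcal H(\pi(\cdot|s))$. Let $V^c_\pi$ and $Q^c_\pi$ be the discounted value functions of $\bar C$. For an initial distribution $\rho$, the problem is
$$\max_\pi\ \mathbb E_{s\sim\rho}V^r_\pi(s)\quad\text{s.t.}\quad J^c(\pi):=\mathbb E_{s\sim\rho}V^c_\pi(s)\le b. \tag{1}$$
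The budget per step is $\bar b=(1-\gamma)b\in[0,1]$.

### 2.2 Problem Formulation

To isolate the dual update, we let the faster parts of the algorithm work perfectly.

**Assumption 1.** For each $\lambda\ge0$, the actor returns a policy $\pi_\lambda$ that maximizes $V^r_\pi(s)-\lambda V^c_\pi(s)$ at every state, over a fixed class of stationary shared policies. The critic returns its exact cost values.

Write $q_\lambda=(1-\gamma)Q^c_{\pi_\lambda}$ and $v_\lambda=(1-\gamma)V^c_{\pi_\lambda}$. Both take values in $[0,1]$.

**Assumption 2.** For every $s$, the map $\lambda\mapsto v_\lambda(s)$ is $L$-Lipschitz.

At times $t=1,2,\ldots$, the team draws $a_t\sim\pi_{\lambda_t}(\cdot|s_t)$, incurs $c_t=\bar C(s_t,a_t)$, and moves to $s_{t+1}$. The buffer $\mathcal B_t$ holds the last $B_t=\min\{t,B\}$ steps, where $B=\infty$ is allowed. The replayed dual update is
$$\lambda_{t+1}=\Gamma\big[\lambda_t+\eta_tG_t(\lambda_t)\big],\qquad G_t(\lambda)=\frac1{B_t}\sum_{u\in\mathcal B_t}q_\lambda(s_u,a_u)-\bar b, \tag{2}$$
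where $\Gamma$ projects onto $[0,\lambda_{\max}]$. This is a full-batch step on the dual loss of DPDAC-ER with learning rate $(1-\gamma)\eta_t$. The *on-policy update* replaces $G_t(\lambda_t)$ by $(1-\gamma)J^c(\pi_{\lambda_t})-\bar b$.

The mean of $q_\lambda$ under a stationary distribution of $\pi_\lambda$ equals the mean cost per step (Singh et al., 1994). The natural test of (2) is therefore the cost actually incurred. For $0<\epsilon\le1$, put
$$t_*=\left\lceil \frac{K_0\,n}{(1-\gamma)^3\epsilon^3}\right\rceil .$$

**Definition 1.** The *enforcement time* $\tau_\epsilon$ is the first $t$ such that some interval of at least $t_*$ steps ending at $t$ has average cost at most $\bar b+\epsilon$.

The minimum length keeps short random fluctuations from counting as success. Our lower bound also covers the discounted constraint in (1).

## 3 Hard Game Design

Fix $\gamma\in[3/4,1)$ and $0<\epsilon\le10^{-4}$. Set
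$$h=\frac{1-\gamma}4,\qquad m=\lceil\log(1/\epsilon)\rceil,\qquad \bar b=\frac12-2\epsilon,\qquad\lambda_{\max}=N\alpha n,$$
and assume $n\ge4m+3$. Number the permutation classes by *levels* $j\in\{-m,\ldots,n_+\}$, where $n_+=n-m-1$. Let $j^+=\min\{j+1,n_+\}$ and $j^-=\max\{j-1,-m\}$.

In the *harvesting game*, each agent either harvests ($a_i=1$) or waits ($a_i=0$). At level $j$,
$$R_i=N\alpha\,j\,a_i,\qquad C_i=a_i .$$
Let $\bar a=\frac1N\sum_ia_i$. The next level is $j^-$ with probability $h\bar a$, is $j^+$ with probability $h(1-\bar a)$, and is $j$ otherwise. The next state is uniform within that level. The distribution $\rho$ puts mass $1/4$ on level $0$ and $3/4$ on level $n_+$, uniformly within each.

The game is homogeneous, and it is irreducible and aperiodic under every policy with full support. Its rewards lie in $[-1,1]$ when $\alpha=1/(Nn)$. In this game we index all quantities by the rescaled multiplier $x=\lambda/(N\alpha)$, and write $V_x=V^c_{\pi_x}$ and $Q_x=Q^c_{\pi_x}$.

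**Lemma 1.** *For each $x\ge0$, the Lagrangian is maximized over all joint policies, at every state, by a shared policy $\pi_x$. Under $\pi_x$, each agent at level $j$ harvests with probability $w_x(j)=\sigma(-z_x(j))$, where:*

(a) *$x-j\le z_x(j)\le x-j+\frac12$.*

(b) *$D_x(j):=\partial_xz_x(j)\in[\frac34,\frac54]$, and $Q_x(s,a)-V_x(j)=D_x(j)(\bar a-w_x(j))$ for $s$ at level $j$.*

(c) *$v_x$ and $q_x$ are nonincreasing and $\frac12$-Lipschitz in $x$.*

(d) *$q_x(s,a)\le\frac14+2e^{j-x}$ for $s$ at level $j$.*

(e) *$(1-\gamma)J^c(\pi_x)\ge0.7$ for $x\le n/2$, while $v_x\le\epsilon$ at every state for $x=n$.*

Appendix B contains the proof. The lemma verifies Assumptions 1 and 2 with $L=1/(2N\alpha)$, and part (e) gives strict feasibility. By continuity, some $x\in(n/2,n)$ makes the constraint tight. That policy solves (1), so there is no duality gap and no loss from sharing.

The difficulty comes from the drift of the level. It settles near $x$, where upward and downward moves balance. The long-run cost thus stays close to $1/2$ until $x$ approaches the top. However, raising $x$ by order $\epsilon$ already makes the stored states look safe, because from those states the agents would wait a little longer before harvesting.

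## 4 Convergence Analysis

**Lower bound.** We treat a class of rules that is wider than (2).

**Definition 2.** A history-dependent rule with $\lambda_1=0$ and $\lambda_t\ge0$ is *non-overshooting* if, for all $t$ and $\ell\ge0$,
$$\max_{u\le t}\lambda_u\le\ell\ \text{ and }\ G_t(\ell)\le-\epsilon\quad\Longrightarrow\quad\lambda_{t+1}\le\ell .$$

Such a rule never sets a new record above a multiplier that the buffer already reports as safe with margin $\epsilon$. Update (2), started at zero, is non-overshooting for any adaptively chosen $\eta_t\in[0,1/L]$, because $\lambda\mapsto\lambda+\eta_tG_t(\lambda)$ is then nondecreasing. This remains true if the signal has errors of size at most $\epsilon$. Jumping directly to the smallest root of $G_t$ is also allowed.

**Theorem 1.** *Let $\gamma\in[3/4,1)$, $\alpha>0$, $0<\epsilon\le10^{-4}$, $n\ge K_1\log(1/\epsilon)$ and $t_*\le B\le\infty$. Define*
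$$T_-=\min\left\{e^{n/(K_1\epsilon)},\ \frac{Bn}{K_1\epsilon}\right\}.$$
*Run any non-overshooting rule in the harvesting game, with the actor of Lemma 1, from level $0$. With probability at least $1-e^{-n/K_1}$,*
$$\tau_\epsilon>T_-\qquad\text{and}\qquad J^c(\pi_{\lambda_t})\ge1.4\,b\quad\text{for all }t\le T_- .$$

The proof is in Appendix C. A run started from $\rho$ begins at level $0$ with probability $1/4$. Throughout the delay, the policy is unsafe under both the average and the discounted criterion. The delay is therefore not a matter of one criterion being met and the other missed.

**Upper bound.** No game is substantially worse.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le1$, and let $t_0$ be an integer with $t_*\le t_0\le B\le\infty$. Define*
$$T_+=\min\left\{t_0e^{K_2n/\epsilon},\ \frac{K_2Bn}{\epsilon}\right\},$$
*and suppose that*
$$\frac{8\lambda_{\max}}{\epsilon B_t}\le\eta_t\le\frac{(1-\gamma)\epsilon}{16L}\qquad\text{for }t_0<t\le T_+. \tag{3}$$
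*Run (2) from any state and multiplier. With probability at least $1-e^{-n/\epsilon}$, either $\tau_\epsilon\le T_+$, or $\lambda_t=\lambda_{\max}$ throughout an interval of at least $t_0$ steps ending by $T_+$. The second alternative can be dropped if $v_{\lambda_{\max}}(s)\le\bar b$ for all $s$.*

The proof is in Appendix D. Saturation is also the exceptional case in Proposition 1 of Anonymous (2025). For $B=\infty$ and $\eta_t=t^{-p}$ with fixed $0<p<1$, condition (3) holds with $t_0$ polynomial in $n$, $1/\epsilon$, $1/(1-\gamma)$, $L$ and $\lambda_{\max}$.

## 5 Consequences for Practical Algorithm Design

The next comparison changes only the data used by the dual step.

**Proposition 1.** *Take the game and starting level of Theorem 1, with $\lambda_1=0$ and constant stepsize $\eta=N\alpha(1-\gamma)\epsilon/8$.*

(a) *The on-policy update reaches $(1-\gamma)J^c\le\bar b+\epsilon$ within $\lceil8n/((1-\gamma)\epsilon^2)\rceil$ updates.*

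(b) *For $B=t_*$, update (2) has $\tau_\epsilon=O(n^2/((1-\gamma)^3\epsilon^4))$ with probability at least $1-e^{-n/\epsilon}$.*

(c) *For $B=\infty$, update (2) has $e^{n/(K_1\epsilon)}<\tau_\epsilon\le t_*e^{K_2n/\epsilon}$ with probability at least $1-2e^{-n/K_1}$.*

Appendix E contains the proof. The capacity in these results belongs to the dual step alone. An implementation can shorten that window while keeping older data for its actor and critic.

## 6 Conclusion

We have determined the worst-case enforcement time of the replayed dual update with one constraint and exact inner solvers. In the parameter ranges of Theorems 1 and 2, the buffer may need to be renewed on the order of $n/\epsilon$ times. If nothing is discarded, each renewal multiplies the elapsed time by a constant. In this setting the feasibility guarantee of the on-policy method thus has an average-cost counterpart under replay, but no polynomial-time one. Episodic resets, several constraints and adaptive temperatures are not covered.

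## A Discussions about Assumptions

**Observations.** Anonymous (2025) also requires each observation map to be bijective. Ours is bijective for $N=2$, so the two-agent harvesting games satisfy that definition in full. For $N\ge3$, the requirement forces $d=1$: a permutation fixing agent $i$ preserves its observation, and would therefore have to fix every state. We omit the requirement in order to treat larger teams too.

**Consensus.** All agents store the same global state-action pairs. With exact critics and a common initial multiplier, their full-batch updates coincide. Consensus then changes nothing, which is why (2) has a single multiplier.

**Continuity.** Assumption 2 is a quantitative counterpart of Assumption 7 in Anonymous (2025).

**Probabilistic tools.** Let $\mathcal F_u$ be the history up to and including $s_u$ and $\lambda_u$. Let $M$ be a martingale started at zero, with increments at most $r$ in absolute value. Azuma's inequality gives $\mathbb P(|M_k|\ge y)\le2e^{-y^2/(2kr^2)}$. If the conditional variances sum to at most $S$, the inequality of Freedman (1975) gives
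$$\mathbb P\big(\max_k|M_k|\ge y\big)\le2\exp\left(-\frac{y^2}{2(S+ry)}\right). \tag{4}$$

## B Proof of Lemma 1

Measure Lagrangian values in units of $N\alpha$. On functions of the level, the Bellman operator over all joint policies is
$$(\mathcal TW)(j)=\max_\mu\Big\{(j-x)w+\frac{\mathcal H(\mu)}N+\gamma\big[(1-h)W(j)+hwW(j^-)+h(1-w)W(j^+)\big]\Big\},$$
where $\mu$ ranges over distributions on $\{0,1\}^N$ and $w=\mathbb E_\mu\bar a$. Let $W_x$ be its fixed point. At $W=W_x$, the expression in braces equals $-z_x(j)w+\mathcal H(\mu)/N$ plus a constant, where
$$z_x(j)=x-j+\gamma h\big(W_x(j^+)-W_x(j^-)\big). \tag{5}$$
The maximizer is $\mu(a)\propto\prod_ie^{-z_x(j)a_i}$, which is the stated shared policy.

**(a)** Suppose that all increments $W(j+1)-W(j)$ lie in $[0,1/(1-\gamma)]$. For fixed $\mu$, the expression in braces then has increments in $[0,1+\gamma/(1-\gamma)]$, which is the same interval. Maximizing over $\mu$ preserves this property, so $W_x$ has it. The last term of (5) therefore lies in $[0,2h/(1-\gamma)]=[0,1/2]$.

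**(b)** The operator $\mathcal T$ is smooth and is a contraction, so $W_x$ is smooth in $x$ by the implicit function theorem. Let $P_x$ be the transition matrix of the level under $\pi_x$. Differentiation gives $\partial_xW_x=-w_x+\gamma P_x\partial_xW_x$, so $\partial_xW_x=-V_x$. By (5),
$$D_x(j)=1-\gamma h\big(V_x(j^+)-V_x(j^-)\big).$$
This lies in $[3/4,5/4]$ because $0\le V_x\le1/(4h)$. The cost Bellman equation shows that $Q_x(s,a)$ is affine in $\bar a$ with slope $D_x(j)$. Its mean under $\pi_x$ is $V_x(j)$, which proves the identity.

**(c)** Differentiating the cost Bellman equation gives
$$\partial_xV_x=-w_x(1-w_x)D_x^2+\gamma P_x\partial_xV_x .$$
Hence $-25/64\le\partial_xv_x\le0$. The claim for $q_x$ follows from $q_x(s,a)=(1-\gamma)\bar a+\gamma\,\mathbb E[v_x(s')|s,a]$.

**(d)** By (a), $w_x(j)\le e^{j-x}$. Under any action, one step multiplies the expectation of $e^{j}$, and that of $e^{-j}$, by at most $g=1+h(e-1)$. Since $\gamma g\le1-(1-\gamma)/2$, we have $(1-\gamma)\sum_{k\ge0}(\gamma g)^k\le2$. The first action contributes at most $1-\gamma\le1/4$ to $q_x$, and the later actions contribute at most $2e^{j-x}$.

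**(e)** By (a), $1-w_x(j)\le e^{x-j+1/2}$. The argument in (d) then gives $1-v_x(j)\le2e^{x-j+1/2}$. For $x\le n/2$, the condition $n\ge4m+3$ gives $x-n_++1/2\le-m$. Thus
$$1-w_x(n_+)\le\epsilon,\qquad v_x(n_+)\ge1-2\epsilon, \tag{6}$$
and $(1-\gamma)J^c\ge\frac34(1-2\epsilon)\ge0.7$. For $x=n$, every level has $w_x(j)\le e^{-m-1}\le\epsilon$, so $v_x\le\epsilon$. ∎

## C Proof of Theorem 1

Write $j_u$ for the level at time $u$ and $x_u=\lambda_u/(N\alpha)$. We regard $G_u$ as a function of $x$.

**Drift analysis.** Fix $\ell\ge0$ and $0<\Delta\le1$. Put $\ell'=\ell+\Delta$, $\kappa=\Delta/120$ and $J=\lceil\ell\rceil+2$, and define
$$\psi(j)=\frac{j/2+\kappa|j-J|}{h},\qquad\Phi=\psi-\gamma V_{\ell'},\qquad Y_u=q_{\ell'}(s_u,a_u)+\Phi(j_{u+1})-\Phi(j_u).$$
The function $\psi$ is increasing, with increments at most $1/h$.

**Lemma 2.** *We have $|Y_u|\le1/h$ and $\mathbb E[Y_u^2|\mathcal F_u]\le2/h$. Moreover,*
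$$\mathbb E[Y_u|\mathcal F_u]\le\begin{cases}\frac12+\epsilon+\kappa&\text{if }x_u\le\ell',\\[2pt] \frac12+\epsilon-0.6\kappa&\text{if }x_u\le\ell.\end{cases}$$

*Proof.* The level changes with probability at most $h$, and a change alters $\Phi$ by at most $0.8/h$. Since $h\le1/16$, we have $|Y_u|\le1/h$ when the level changes and $|Y_u|\le1$ otherwise. This proves the first two bounds.

Write $j=j_u$, $w=w_{x_u}(j)$, $w'=w_{\ell'}(j)$ and $D=D_{\ell'}(j)$. The Bellman equation and Lemma 1(b) give
$$\mathbb E[Q_{\ell'}(s_u,a_u)|\mathcal F_u]=w+\gamma\,\mathbb E[V_{\ell'}(j_{u+1})|\mathcal F_u]=V_{\ell'}(j)+D(w-w').$$
Consequently,
$$\mathbb E\big[q_{\ell'}(s_u,a_u)-\gamma V_{\ell'}(j_{u+1})+\gamma V_{\ell'}(j)\,\big|\,\mathcal F_u\big]=w-\gamma D(w-w').$$

Away from the boundary, the drift of $\psi$ is $\frac12-w+\kappa\chi$, where
$$\chi=2w-1\ \text{ for }j<J,\qquad\chi=1\ \text{ for }j=J,\qquad\chi=1-2w\ \text{ for }j>J .$$
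The upper boundary can only lower this drift. The lower boundary raises it by at most $w\le e^{-m}\le\epsilon$. Therefore
$$\mathbb E[Y_u|\mathcal F_u]\le\tfrac12+\epsilon+\kappa\chi-\gamma D(w-w'). \tag{7}$$
If $x_u\le\ell'$, then $w\ge w'$. Since $\chi\le1$, the first case follows.

Now let $x_u\le\ell$. For $j\ge J$, Lemma 1(a) gives $w\ge\sigma(3/2)\ge0.8$. For $j\le J$ and $x\in[\ell,\ell']$, it gives $z_x(j)\ge-3$, so
$$\partial_x\log w_x(j)=-(1-w_x(j))D_x(j)\le-\tfrac34\sigma(-3)\le-0.035 .$$
For $j\le J$ we thus have $w'\le we^{-0.035\Delta}\le w(1-\Delta/30)$. Since $\gamma D\ge9/16$, this yields $\gamma D(w-w')\ge2\kappa w$.

The last two terms of (7) now sum to at most $-\kappa$ for $j<J$. For $j\ge J$, they sum to at most $\kappa(1-2w)\le-0.6\kappa$. ∎

**Epochs.** Define deterministic times and thresholds by
$$U_0=\Big\lceil\frac n{16h}\Big\rceil,\qquad\Lambda_k=\min\{U_k,B\},\qquad U_{k+1}=U_k+\lceil\Lambda_k/5\rceil,$$
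$$\ell_0=\frac n8+3,\qquad\delta_k=\epsilon+10^{-4}(0.95)^k,\qquad\ell_{k+1}=\ell_k+3000\delta_k .$$
Let $k_*=\lfloor n/(12000\epsilon)\rfloor$ and $T=U_{k_*}$. Then $\ell_{k_*}\le3n/8+9\le n/2$.

Put $k'=\lfloor k_*/2\rfloor$. If $U_{k'}\le B$, then $T\ge1.2^{k'}$. Otherwise $T\ge k'B/5$. Hence $T\ge T_-$ for large $K_1$. Also $T\le2^{k_*}U_0$.

In epoch $k<k_*$, apply Lemma 2 with $\ell=\ell_k$ and $\Delta=3000\delta_k\le1$, so that $\kappa=25\delta_k$. Consider the partial sums of $Y_u-\mathbb E[Y_u|\mathcal F_u]$ over $U_k-\Lambda_k<u<U_{k+1}$. There are at most $1.2\Lambda_k$ terms. Let $E_k$ be the event that all these sums are at most $\delta_k\Lambda_k/2$ in absolute value. By (4), with $r=2/h$ and $S=2.4\Lambda_k/h$,
$$\mathbb P(E_k^c)\le2\exp(-h\delta_k^2\Lambda_k/20).$$

If $U_k\le B$, then $\Lambda_k\ge1.2^kU_0$, so $h\delta_k^2\Lambda_k\ge10^{-8}(1.08)^kn/16$. Otherwise $h\delta_k^2\Lambda_k\ge h\epsilon^2t_*\ge K_0n/(4\epsilon)$, and there are at most $n/\epsilon$ such epochs. All the events $E_k$ therefore hold together with probability $1-e^{-\Omega(n)}$.

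The number of level changes before time $U_0$ is dominated by a binomial variable of mean at most $n/16$. By the Chernoff bound, $j_u\le n/8$ for all $u\le U_0$, except with probability $e^{-n/48}$. We work on the intersection of all these events.

**The multiplier stays small.** We prove by induction that $x_u\le\ell_k$ for all $u\le U_k$.

For $t\le U_0$, Lemma 1(d) gives $G_t(\ell_0)\le0.35-\bar b\le-\epsilon$. Definition 2 then yields the claim for $k=0$.

Assume the claim for $k$. Let $U_k\le t<U_{k+1}$, and suppose that $x_u\le\ell_{k+1}$ for all $u\le t$. The buffer has between $\Lambda_k$ and $1.2\Lambda_k$ entries. At most $0.2\Lambda_k$ of them come after $U_k$, so at least $0.8\Lambda_k$ satisfy $x_u\le\ell_k$.

Let $f$ be the first index in the buffer. We claim that
$$\Phi(j_f)-\Phi(j_{t+1})\le\delta_k\Lambda_k. \tag{8}$$
If $t\le B$, then $j_f=0$ and the left side is at most $(m+1)/h$. The right side is at least $10^{-4}n/(16h)$, which is larger because $n\ge K_1\log(1/\epsilon)$. If $t>B$, the left side is at most $n/h$, and the right side is at least $\epsilon B/1.2\ge n/h$. This proves (8).

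Now sum the definition of $Y_u$ over the buffer. The martingale part is a difference of two partial sums, so it is at most $\delta_k\Lambda_k$ on $E_k$. Lemma 2 and (8) give
$$\begin{aligned}B_t\big(G_t(\ell_{k+1})+\epsilon\big)&\le4\epsilon B_t-0.6\kappa(0.8\Lambda_k)+\kappa(0.2\Lambda_k)+2\delta_k\Lambda_k\\&\le(6.8\delta_k-0.28\kappa)\Lambda_k<0 .\end{aligned}$$
By Definition 2, $x_{t+1}\le\ell_{k+1}$. Repeating this through the epoch completes the induction.

Thus $x_t\le n/2$ for all $t\le T$. Lemma 1(e) and $\bar b\le1/2$ give $J^c(\pi_{\lambda_t})\ge1.4b$.

**The incurred cost stays large.** Let $Z_u=c_u+(j_{u+1}-j_u)/(2h)$, so that $|Z_u|\le1/h$. Its conditional mean is $1/2$ at interior levels and at least $1/2$ at the bottom. At the top, it is at least $1/2-\epsilon/2$ whenever $x_u\le n/2$, by (6).

Apply Azuma's inequality to every interval $I\subseteq[1,T]$ with $|I|\ge t_*$. All the centered sums of $Z_u$ over such intervals are at most $\epsilon|I|/4$ in absolute value, except with probability
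$$2T^2\exp(-\epsilon^2h^2t_*/128).$$
This is at most $e^{-n/\epsilon}$ for large $K_0$, because $\log T\le\log(n/h)+n/\epsilon$. Outside the exceptional events,
$$\sum_{u\in I}c_u\ge\Big(\frac12-\frac{3\epsilon}4\Big)|I|-\frac n{2h}>(\bar b+\epsilon)|I| .$$
Hence $\tau_\epsilon>T$. Adding the failure probabilities and enlarging $K_1$ finishes the proof. ∎

## D Proof of Theorem 2

**Monotonicity.** For $\lambda<\lambda'$, add the optimality inequalities for $\pi_\lambda$ and $\pi_{\lambda'}$ at a state $s$. This gives $(\lambda'-\lambda)(v_\lambda(s)-v_{\lambda'}(s))\ge0$. Thus $v_\lambda$, $q_\lambda$ and $G_t(\lambda)$ are nonincreasing and $L$-Lipschitz in $\lambda$.

Since $\pi_\lambda$ is shared, $v_\lambda$ is constant on permutation classes. Its sum over the $n$ classes is continuous and nonincreasing, with values in $[0,n]$. Put $M=\lceil8n/\epsilon\rceil$. Choose $0=\ell_0\le\cdots\le\ell_M=\lambda_{\max}$ so that this sum falls by at most $\epsilon/8$ between consecutive points. Each summand is nonincreasing, so it also falls by at most $\epsilon/8$. Hence
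$$q_{\ell_{k+1}}\ge q_\lambda-\epsilon/8\qquad\text{for all }\lambda\ge\ell_k. \tag{9}$$

Let $T^\circ=2\cdot4^M\lceil3t_0/\epsilon\rceil$. Set $T=T^\circ$ if $B\ge T^\circ$, and $T=(2M+2)B$ otherwise. In both cases $T\le T_+$, for a constant $K_2$ that does not depend on $K_0$.

For $t_0<t\le T$ and $\ell\in[0,\lambda_{\max}]$, condition (3) has two consequences:
$$\lambda_t\ge\ell,\ \ G_t(\ell)\ge0\quad\Longrightarrow\quad\lambda_{t+1}\ge\ell, \tag{10}$$
$$\lambda_t<\ell,\ \ G_t(\ell)\ge\epsilon/4\quad\Longrightarrow\quad\lambda_{t+1}\ge\min\{\lambda_{\max},\ \lambda_t+2\lambda_{\max}/B_t\}. \tag{11}$$
The first holds because $\eta_tL\le1$ makes the update map nondecreasing. The second uses $G_t(\lambda_t)\ge G_t(\ell)$.

**Critic values track incurred costs.** Write $\hat v_u=v_{\lambda_u}(s_u)$, $\hat q_u=q_{\lambda_u}(s_u,a_u)$ and $y=(1-\gamma)\epsilon/16$. Both $\hat q_u-\hat v_u$ and
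$$\xi_u=(1-\gamma)c_u+\gamma v_{\lambda_u}(s_{u+1})-\hat v_u$$
are martingale differences bounded by one. Let $E$ be the event that both have sums of absolute value at most $y|I|$ on every interval $I\subseteq(t_0,T]$ with $|I|\ge t_0$. Azuma's inequality and the bound $t_0^2e^{-y^2t_0/4}\le9y^{-4}$ give
$$\mathbb P(E^c)\le4T^2e^{-y^2t_0/2}\le36y^{-4}e^{2K_2n/\epsilon-y^2t_*/4}\le e^{-n/\epsilon}$$
for large $K_0$.

By (3), $|v_{\lambda_u}(s_{u+1})-\hat v_{u+1}|\le L\eta_u\le y$. On $E$, summing $\xi_u$ over such an interval and telescoping gives
$$(1-\gamma)\Big|\sum_{u\in I}(c_u-\hat v_u)\Big|\le2y|I|+1\le3y|I| .$$
The averages of $\hat v_u$ and $\hat q_u$ over $I$ are therefore both within $\epsilon/4$ of the average cost.

Work on $E$, and suppose that $\tau_\epsilon>T$. Every such interval then satisfies
$$\sum_{u\in I}(\hat q_u-\bar b)\ge\tfrac34\epsilon|I|. \tag{12}$$

**Case $B\ge T^\circ$.** No data are discarded by time $T$. Let $T_k=4^k\lceil3t_0/\epsilon\rceil$. We show by induction that
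$$\lambda_t\ge\ell_k\quad\text{and}\quad G_t(\ell_k)\ge0\qquad\text{for }T_k\le t\le T.$$
For $k=0$, monotonicity and (12) give $tG_t(0)\ge-t_0+\frac34\epsilon(t-t_0)\ge0$.

Assume the claim for $k<M$. Let $2T_k\le t\le T$ and $t'=\lfloor t/2\rfloor$. By (9), $G_{t'}(\ell_{k+1})\ge-\epsilon/8$. Applying (9) and (12) on $(t',t]$ gives
$$tG_t(\ell_{k+1})\ge-\frac\epsilon8t'+\frac{5\epsilon}8(t-t')\ge\frac\epsilon4t .$$
Since $\sum_{2T_k\le t<4T_k}2/t\ge1$, implication (11) brings the multiplier to at least $\ell_{k+1}$ by time $T_{k+1}$. Implication (10) keeps it there. This completes the induction.

**Case $B<T^\circ$.** Let $T_k=(2k+1)B$. We show that $\lambda_t\ge\ell_k$ for $T_k\le t\le T$. This is immediate for $k=0$.

Assume it for $k<M$. For $t\ge T_k+B$, the whole buffer was collected after $T_k$. Then (9) and (12) give $G_t(\ell_{k+1})\ge5\epsilon/8$. By (11), the multiplier reaches $\ell_{k+1}$ within $B$ further steps, and by (10) it stays at or above that value.

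**Conclusion of the proof.** In both cases, $\lambda_t=\lambda_{\max}$ on $(T_M,T]$, which has at least $t_0$ steps. This is the second alternative of the theorem.

If $v_{\lambda_{\max}}\le\bar b$ at every state, then $\hat v_u\le\bar b$ on that interval. Its average cost is then at most $\bar b+\epsilon/4$, which contradicts $\tau_\epsilon>T$. ∎

## E Proof of Proposition 1

For (a), while $(1-\gamma)J^c>\bar b+\epsilon$, each update either raises the multiplier by at least $\eta\epsilon$ or brings it to $\lambda_{\max}$. The policy at $\lambda_{\max}$ is feasible by Lemma 1(e). At most $\lceil\lambda_{\max}/(\eta\epsilon)\rceil$ updates are therefore needed, which is the stated number.

For (b) and (c), take $t_0=t_*$ in Theorem 2. The upper inequality in (3) holds with equality, since $L=1/(2N\alpha)$. The lower inequality holds because $t_*\ge64n/((1-\gamma)\epsilon^2)$. Lemma 1(e) removes the saturation alternative, which gives both upper bounds. Finally, $\eta\le1/L$, so the update is non-overshooting and Theorem 1 gives the lower bound in (c). ∎
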